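\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}
\hypersetup{colorlinks=false,pdfborder={0 0 0}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\Atoms}{\mathbf{P}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\Vis}{\mathit{Vis}}
\newcommand{\one}{\mathsf{one}}
\newcommand{\zero}{\mathsf{zero}}

\begin{document}

\title{Rational Vote Copying with Unanimous Cycles: \\ Tight Bounds on Convergence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines how long vote copying in liquid democracy can last when agents refuse to copy inconsistent ballots. Christoff and Grossi state that their {\em individually rational Boolean DeGroot process} converges within $d$ steps if every delegation cycle is initially unanimous and every delegation graph has diameter at most $d$. The process does converge, but the time bound is false. We prove that, for $n>d\geq 1$ agents and no restriction on the number of issues, the worst case is exactly $\sum_{k<d}\binom{n}{k}$ steps, which is $2^n-n-1$ when $d=n-1$. This value is attained without delegation cycles, both under a single budget constraint and when ballots are rankings.

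We then classify all fixed constraints. After discarding the issues whose value the constraint dictates, the worst case for $2\le d<n$ is $d$ for a tautology, at most $2d-1$ for a single clause (with equality if $n\geq 2d$), $\Theta(n)$ for a single if--then rule with several conclusions, and $\Theta(nd)$ for every other constraint. For $m$ issues the general upper bound $mnd$ is tight up to an absolute constant when $2\le m\le n/4$ and $16\le d<n$.
\end{abstract}

{\small
\tableofcontents
}

\section{Introduction}

In liquid democracy \cite{liquid} a voter may name a different trustee for each issue, and trustees may name trustees of their own. When issues are logically related, a ballot assembled from several trustees can be inconsistent. It can overspend a budget \cite{Jain}, or rank alternatives in a circle \cite{Brill}. Christoff and Grossi \cite{CG16,CG17} propose to treat delegation as repeated copying, with a safeguard: in each round a voter copies her trustees only if the resulting ballot is consistent. The votes can be counted once nobody changes her ballot any more, so it matters how many rounds this takes.

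\paragraph{Scientific context and contribution}
On independent issues, copying converges exactly when the members of each delegation cycle agree, and the diameter of the delegation graphs then bounds the number of rounds \cite{CG16}. Bounds of this kind also hold for other diffusion rules on acyclic networks \cite{GLP,Chistikov}, whereas convergence of majority diffusion on arbitrary directed networks is PSPACE-complete \cite{Chistikov}. Sufficient conditions for termination under constraints, in a model with a different update policy, are given in \cite{Botan}. For copying with the safeguard, the only time bound we know of is \cite[Th.~5]{CG16}, according to which unanimous cycles still guarantee convergence within the diameter.

We show that this bound fails, and we find what replaces it under the same hypothesis. For $n$ agents and diameter at most $d<n$, the maximum over all sets of issues and all constraints is exactly $\sum_{k<d}\binom nk$ rounds (Theorem \ref{thm:exact}). For a fixed constraint with at least two models there are four possible behaviors, and we say which constraints show which (Theorem \ref{thm:four}). In particular, the diameter bound is valid only for constraints equivalent to a conjunction of literals.

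The combinatorial result closest to Theorem \ref{thm:exact} is due to Masopust and Thomazo \cite{MT}. They show that the longest word over $n$ letters in which every position creates a new subsequence of length at most $k$ has length $\binom{n+k}{k}-1$. Our problem involves subsequences without repeated letters, several agents may act at once, and the order in which they act must be produced by the constraint. The schedule in Lemma \ref{lem:schedule} is a repetition-free analogue of their extremal word. The idea of slowing down a propagation process by making it count in binary is familiar from shortest path algorithms \cite{Johnson}, and our upper bound uses the triangular criterion of the linear algebra method \cite{BF}. Sequences of updates on one acyclic graph are studied algebraically in \cite{Collina}. Here each issue has its own graph, and their union need not be acyclic.

\paragraph{Outline}
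Section \ref{sec:prelim} introduces the process and gives a first counterexample to the diameter bound. Section \ref{sec:exact} determines the worst case over all constraints. Section \ref{sec:fixed} classifies fixed constraints and treats the dependence on the number of issues. Section \ref{sec:conclusions} concludes.

\section{Individually Rational Vote Copying} \label{sec:prelim}

\subsection{Opinions and Processes}

Let $N=\set{1,\dots,n}$ be a set of agents, $\Atoms$ a non-empty set of $m$ issues, and $\gamma$ a satisfiable propositional formula over $\Atoms$, the {\em constraint}. An {\em opinion} is a function $\Atoms\to\set{0,1}$. It is {\em consistent}, or a {\em model}, if it satisfies $\gamma$. For each issue $p$, a function $R_p:N\to N$ gives each agent her {\em trustee} on $p$, possibly herself. The graph of $R_p$ is the delegation (or influence) graph $G_p$.

\begin{definition}[Individually rational BDP \cite{CG16}]
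Fix consistent opinions $O^0_1,\dots,O^0_n$. The {\em view} of agent $i$ at time $t$ is the opinion $V_i^t$ given by $V^t_i(p)=O^t_{R_p(i)}(p)$. All agents update simultaneously:
\[
O_i^{t+1}=
\begin{cases}
V_i^t & \mbox{if } V_i^t\models\gamma,\\
O_i^t & \mbox{otherwise.}
\end{cases}
\]
The resulting sequence is an individually rational Boolean DeGroot process, or simply a {\em process}.
\end{definition}

{\em Step} $t$ leads from time $t-1$ to time $t$. Agent $i$ {\em changes on} $p$ at step $t$ if $O_i^t(p)\neq O_i^{t-1}(p)$, and she {\em moves} if she changes on some issue. After a step without moves there are no further moves. The {\em convergence time} is the last step at which somebody moves, or $0$ if nobody ever does.

We use two conventions in our constructions. An agent trusts herself wherever no trustee is specified. Also, we may {\em negate} an issue, that is, exchange its two values in $\gamma$ and in all opinions, since this commutes with the dynamics.

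\subsection{Unanimous Cycles and Depth}

A process is {\em cycle-unanimous} if, for every $p$, the agents on each cycle of $G_p$ initially agree on $p$. It is {\em acyclic} if all cycles are loops, in which case it is also cycle-unanimous. Let $\delta_p(i)$ be the number of edges on the path from $i$ to the nearest agent on a cycle of $G_p$. The {\em depth} of a process is $\max_{i,p}\delta_p(i)$, which is at most $n-1$.

\begin{definition}
$T_\gamma(n,d)$ is the largest convergence time of a cycle-unanimous process with constraint $\gamma$, $n$ agents and depth at most $d$.
\end{definition}

This quantity is non-decreasing in $d$, and also in $n$, as we can add agents who trust only themselves. The {\em diameter} of a graph is the largest finite directed distance between two nodes. Depth never exceeds the largest diameter of a graph $G_p$, and equals it in acyclic processes. All our lower bounds use acyclic processes, so all results also hold with diameter in place of depth.

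\begin{fact} \label{fact:mnd}
In a cycle-unanimous process, agent $i$ changes on $p$ at most $\delta_p(i)$ times. Hence the process converges, and $T_\gamma(n,d)\le mnd$.
\end{fact}
\begin{proof}
Agents on a cycle of $G_p$ can only copy their common value on $p$, so they never change on $p$. Let $\delta_p(i)\geq 1$. If $i$ changes on $p$ at step $s$ and next at step $t$, then $R_p(i)$ has different values on $p$ at times $s-1$ and $t-1$, and so changes on $p$ at a step in $[s,t-1]$. Thus $i$ changes on $p$ at most once more than $R_p(i)$, and the first claim follows by induction. Every step up to the convergence time contains a change, which gives the second.
\end{proof}

So the convergence claim of \cite[Th.~5]{CG16} is correct. Its time bound is not.

\begin{example} \label{ex:chain}
Let $\gamma=p\leftrightarrow q$. Agent $1$ accepts both issues, and everybody else rejects both. An even agent $i$ trusts $i-1$ on $p$ and agent $1$ on $q$. An odd agent $i\geq 3$ trusts agent $1$ on $p$ and $i-1$ on $q$. Both graphs have diameter at most $2$. The view of an agent $i\ge 3$ is inconsistent until $i-1$ has moved, so the convergence time is $n-1$.
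\end{example}

The argument in \cite{CG16} is an induction on $\max_p\delta_p(i)$. It needs this number to be smaller for the trustees of $i$ than for $i$, but in the example it equals $2$ for all $i\geq 3$.

\section{Convergence Time under Arbitrary Constraints} \label{sec:exact}

Throughout this section $1\le d<n$, and we write
\[
\Phi(n,d)=\sum_{k=0}^{d-1}\binom nk .
\]

\subsection{An Upper Bound by Polynomials}

Consider a cycle-unanimous process of depth at most $d$. Let $x^t\in\mathbb{N}^n$ be the vector whose $i$th entry counts the moves of agent $i$ in steps $1,\dots,t$. Every change can be detected by a polynomial of low degree in these counts.

\begin{lemma} \label{lem:poly}
Suppose $i$ changes on $p$ at step $t$, and let $\delta=\delta_p(i)$. There is a real multilinear polynomial $f$ in the $\delta$ variables $X_j$, $j\in\{i,R_p(i),\dots,R_p^{\delta-1}(i)\}$, such that $f(x^s)=0$ for all $s<t$ and $f(x^s)>0$ for all $s\geq t$.
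\end{lemma}
\begin{proof}
We use induction on $\delta$, which is positive by Fact \ref{fact:mnd}. Let $c=x_i^{t-1}$. If $c=0$, take $f=X_i$. Otherwise let $r$ be the last step before $t$ at which $i$ moved, and let $j=R_p(i)$. An agent who moves copies her whole view, so
\[
O_j^{r-1}(p)=O_i^{r}(p)=O_i^{t-1}(p)\neq O_i^{t}(p)=O_j^{t-1}(p).
\]
Hence $j$ changes on $p$ at some step $t'$ with $r\le t'<t$. In particular $\delta_p(j)=\delta-1\geq 1$. Let $g$ be the polynomial for that change, and put $f=g\cdot(X_i-c)$. The variable $X_i$ does not occur in $g$, so $f$ is multilinear. The first factor vanishes at $x^s$ for $s<t'$, the second vanishes for $t'\le s<t$, and both are positive for $s\geq t$.
\end{proof}

\begin{lemma} \label{lem:upper}
For every constraint $\gamma$, $T_\gamma(n,d)\le\Phi(n,d)$.
\end{lemma}
\begin{proof}
Let $T\geq 1$ be the convergence time and let $1\le t<T$. Some agent $i$ moves at step $t+1$. Then $V_i^t\neq V_i^{t-1}$, since otherwise she would already have copied this view at step $t$. So for some issue $p$ her trustee $j=R_p(i)$ changes on $p$ at step $t$. By Fact \ref{fact:mnd}, $j$ is not on a cycle of $G_p$, and so $\delta_p(j)=\delta_p(i)-1\le d-1$. Lemma \ref{lem:poly} gives a multilinear polynomial $f_t$ of degree at most $d-1$ which vanishes at $x^0,\dots,x^{t-1}$ but not at $x^t$.

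Put $f_0=1$. The matrix $(f_t(x^s))_{0\le s,t<T}$ is triangular with non-zero diagonal, so $f_0,\dots,f_{T-1}$ are linearly independent. The space of multilinear polynomials of degree at most $d-1$ in $n$ variables has dimension $\Phi(n,d)$.
\end{proof}

\subsection{A Matching Construction}

We first choose an order in which the agents should move, and then design issues that force them to follow it.

\subsubsection{The schedule}

A {\em schedule} is a sequence $w_1,\dots,w_T$ of agents. A {\em route} is a sequence of at most $d-1$ distinct agents. Its {\em arrival time} $\tau$ is defined recursively. The empty route has arrival time $0$, and $\tau(u_1\dots u_k)$ is the least $t>\tau(u_1\dots u_{k-1})$ with $w_t=u_k$, or $\infty$ if there is none. The times {\em visible} to agent $i$ are
\[
\Vis_i=\set{\tau(u)\mid u \mbox{ is a route not containing } i}\cup\set{\infty}.
\]

\begin{lemma} \label{lem:schedule}
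There is a schedule of length $T=\Phi(n,d)$ such that $t-1\in\Vis_{w_t}$ for all $1\le t\le T$.
\end{lemma}
\begin{proof}
List the subsets of $N$ of size at most $d-1$ as $S_0=\emptyset,S_1,\dots,S_{T-1}$, in increasing order of $\sum_{i\in S}2^i$. Put $w_t=\min S_t$ for $1\le t<T$, and let $w_T$ be any agent outside $S_{T-1}$. The lemma follows from two claims.

\fbox{Claim 1} $w_t\notin S_{t-1}$. For $t=T$ this holds by choice. For $t<T$, let $j$ be the largest agent on which $S_{t-1}$ and $S_t$ differ, so that $j\in S_t\setminus S_{t-1}$. The set $\set{i\in S_t\mid i\geq j}$ is on the list, after $S_{t-1}$ and not after $S_t$. So it is $S_t$, and $w_t=j$.

\fbox{Claim 2} The route listing $S_t$ in decreasing order has arrival time $t$. This is clear for $t=0$. For $t>0$, write $S_t\setminus\set{w_t}=S_r$, with $r<t$. Every set strictly between $S_r$ and $S_t$ consists of $S_r$ and a non-empty set of agents smaller than $w_t$. So $t$ is the first step after $r$ at which $w_t$ is scheduled, and the claim follows by induction.
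\end{proof}

Fix this schedule. Given delegation graphs and initial opinions, the {\em scheduled run} ignores the constraint: at step $t\le T$ agent $w_t$ copies her view, and no other copying takes place.

\subsubsection{Signals and locks}

Let $u=u_1\dots u_k$ be a route not containing $i$. As $k+1\le d<n$, we can pick an agent $u_0$ outside $\set{i,u_1,\dots,u_k}$. A {\em signal to $i$ along $u$} is an issue on which $u_j$ trusts $u_{j-1}$ for $1\le j\le k$, agent $i$ trusts $u_k$, and initially only $u_0$ has value $1$. Its graph has only loops as cycles and has depth $k+1\le d$. In the scheduled run, $u_j$ has value $1$ exactly from time $\tau(u_1\dots u_j)$ on. So $i$ sees value $1$ exactly from time $\tau(u)$ on, and we say the signal arrives at $\tau(u)$. An issue on which everybody has value $0$ serves as a signal arriving at $\infty$.

The {\em twin} of a signal to $i$ is a second issue, identical except that $i$ trusts herself. No other agent trusts $i$ on either issue. Hence $i$ always sees $0$ on the twin, while every other agent sees equal values on the signal and its twin.

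On any signal or twin, an agent either trusts herself, or trusts $u_0$, or trusts the last agent of an initial segment of $u$ that does not contain her. So if all issues are signals or twins, then in the scheduled run, for every agent $j$,
\begin{align}
V_j^s\neq V_j^{s-1}\ \mbox{ only if }\ s\in\Vis_j. \label{eq:visible}
\end{align}

The steps $t_1<\dots<t_h$ at which $i$ is scheduled divide time into her {\em periods} $[0,t_1-1],[t_1,t_2-1],\dots,[t_h,\infty]$. If she is never scheduled, her only period is $[0,\infty]$. There are $T+n$ periods in all. For a period $[r,b]$ of $i$ we have $b\in\Vis_i$ by Lemma \ref{lem:schedule}. Let $a\le b$ be the least element of $\Vis_i$ with $a\geq r$. The {\em lock} of this period consists of four issues $(x,x',y,y')$: a signal $x$ to $i$ arriving at $a$, a signal $y$ to $i$ arriving at $b$, and their twins $x'$ and $y'$.

A lock is {\em closed} in an opinion if its four issues have values $1000$. It is {\em open} if their values are one of
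\[
0000,\quad 1100,\quad 0011,\quad 1111,\quad 1010 .
\]
All locks are open in all initial opinions. In the scheduled run, the lock above is closed in $V_i^s$ if $a\le s<b$. It is open in $V_i^s$ at all other times, and it is always open in the views of the other agents.

\begin{lemma} \label{lem:locks}
Take the issues of all $T+n$ locks. Suppose that $\gamma$ is true whenever all locks are open, and false whenever exactly one lock is closed and the others are open. Then the process coincides with the scheduled run and has convergence time $T$.
\end{lemma}
\begin{proof}
The initial opinions are consistent. Assume that the two runs agree up to time $s$. Let $i$ be an agent, let $[r,b]$ be her period containing $s$, and let $a$ be as above. In $V_i^s$ all locks are open, except possibly the lock of this period. There are three cases.
\begin{itemize}
\item If $s=b$, this lock is open too. So $i$ copies her view at step $s+1$, as scheduled.
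\item If $a\le s<b$, this lock is closed. So $i$ keeps her opinion, as scheduled.
\item If $r\le s<a$, then $r\geq 1$, because $0\in\Vis_i$. So $i$ was last scheduled at step $r$, and $O_i^s=V_i^{r-1}$. No time in $[r,s]$ is visible to her, so $V_i^s=V_i^{r-1}$ by \eqref{eq:visible}. Her opinion therefore stays the same, as scheduled.
\end{itemize}
Thus the runs agree at all times. Finally, at each step $t\le T$ agent $w_t$ does move: she changes on the issue $y$ of her period ending at $t-1$.
\end{proof}

\subsection{Budgets and Rankings}

It remains to find constraints that satisfy Lemma \ref{lem:locks}. Two of the most common ones do.

\begin{theorem} \label{thm:exact}
Let $1\le d<n$. The following holds:
\begin{enumerate}
\item Every cycle-unanimous process with $n$ agents and depth at most $d$ converges within $\Phi(n,d)$ steps, whatever the issues and the constraint.
\item The bound is attained by an acyclic process with $4(\Phi(n,d)+n)$ issues and the constraint that at most half of the issues are accepted.
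\item The bound is attained by an acyclic process whose issues are the pairwise comparisons of $3(\Phi(n,d)+n)$ alternatives, with the constraint that they form a linear order.
\end{enumerate}
\end{theorem}
\begin{proof}
\fbox{Claim 1} is Lemma \ref{lem:upper}.

\fbox{Claim 2} Negate $x'$ and $y$ in every lock. In terms of the original values, a lock then contributes $x+(1-x')+(1-y)+y'$ accepted issues. This is $2$ if it is open and $3$ if it is closed. So Lemma \ref{lem:locks} applies.

\fbox{Claim 3} Give each lock three alternatives $A,B,C$ of its own. Read $x$ as $B\succ A$, $x'$ as $B\succ C$, and $y$ as $C\succ A$. These comparisons form a cycle exactly when $(x,x',y)$ is $100$ or $011$. This happens for a closed lock and never for an open one. So Lemma \ref{lem:locks} applies to the constraint that no lock forms a cycle. This constraint ignores $y'$, and the moves in the lemma are witnessed on $y$, so we may delete the issues $y'$.

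Now add the comparisons between alternatives of different locks. On these, all agents trust themselves and follow one common ordering of the locks. A view is then a linear order exactly when no lock forms a cycle, so the moves are unchanged.
\end{proof}

\begin{corollary}
The largest convergence time of a cycle-unanimous process with $n\geq 2$ agents is $\Phi(n,n-1)=2^n-n-1$.
\end{corollary}

\subsection{Section Summary}

The number of rounds is bounded in terms of the number of agents alone, but the bound is large. Delegation chains of length two allow $n+1$ rounds, chains of a fixed length $d$ allow $\Theta(n^{d-1})$, and unrestricted chains allow exponentially many. By Fact \ref{fact:mnd}, exponentially many rounds require exponentially many issues. We therefore ask next what happens when the issues and the constraint are fixed.

\section{Convergence Time under a Fixed Constraint} \label{sec:fixed}

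An issue is {\em settled} if all models of $\gamma$ agree on it. All opinions and views then carry the same value on that issue, so it can be deleted without affecting the process. If all issues are settled nobody ever moves. In this section we assume that no issue is settled.

\begin{definition}[Rule]
A {\em rule} is a formula $(\ell_1\wedge\dots\wedge\ell_k)\to(\ell'_1\wedge\dots\wedge\ell'_c)$, where $k,c\geq 1$ and the $k+c$ literals concern distinct issues. The literals $\ell'_j$ are its {\em conclusions}.
\end{definition}

Rules with one conclusion correspond to clauses with at least two literals. After negating issues, every rule takes the form
\begin{align}
p_1\vee\dots\vee p_k\vee(q_1\wedge\dots\wedge q_c). \label{eq:rule}
\end{align}

\subsection{Upper Bounds for a Single Rule}

Consider a cycle-unanimous process of depth at most $d\geq 1$, and a literal $\ell$ on issue $p$. Agent $i$ {\em adopts} $\ell$ at step $t$ if $O_i^t$ satisfies $\ell$ and $O_i^{t-1}$ does not. An adoption of $\ell$ by $i$ at step $t+1\geq 2$ is {\em delayed} if $R_p(i)$ did not adopt $\ell$ at step $t$. In that case both $V_i^{t-1}$ and $V_i^t$ satisfy $\ell$. The second view is consistent. The first is not, or $i$ would have held $\ell$ at time $t$.

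\begin{lemma} \label{lem:delay}
Let $s\geq 1$, and suppose no adoption of $\ell$ after step $s$ is delayed. If $i$ adopts $\ell$ at step $t\geq s$, then $\delta_p(i)\geq t-s+1$. In particular $t\le s+d-1$.
\end{lemma}
\begin{proof}
Tracing the adoption back, $R_p^{t-s}(i)$ adopts $\ell$ at step $s$. By Fact \ref{fact:mnd}, this agent is not on a cycle of $G_p$.
\end{proof}

\begin{lemma} \label{lem:rule}
Let $\gamma$ be a rule with $c$ conclusions. Then $T_\gamma(n,d)\le cn+3d$. If $c=1$, then $T_\gamma(n,d)\le 2d-1$.
\end{lemma}
\begin{proof}
Write $\gamma$ as in \eqref{eq:rule}. Say that an issue {\em rises} in the view of $i$ at time $t$ if it has value $0$ in $V_i^{t-1}$ and value $1$ in $V_i^t$. As $\gamma$ is monotone, a delayed adoption by $i$ at step $t+1$ requires some $p_j$ or $q_j$ to rise in her view at time $t$.

No inconsistent view satisfies $p_j$, so no adoption of $p_j$ is delayed. If $p_j$ rises in the view of $i$ at time $t$, Lemma \ref{lem:delay} with $s=1$ gives
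\begin{align}
t\le\delta_{p_j}(R_{p_j}(i))\le d-1. \label{eq:rise}
\end{align}
If $c=1$, the same holds for $q_1$. Then no adoption after step $d$ is delayed, and Lemma \ref{lem:delay} gives the bound $2d-1$.

For general $c$, consider a delayed adoption of $\neg q_j$ by $i$ at step $t+1$. The view $V_i^t$ is consistent and falsifies $q_j$, so it satisfies some $p_{j'}$, which is false in the inconsistent view $V_i^{t-1}$. By \eqref{eq:rise}, $t+1\le d$. By Lemma \ref{lem:delay}, nobody adopts $\neg q_j$ after step $2d-1$. So from step $2d$ on, each agent adopts each $q_j$ at most once.

Call a step {\em active} if some $q_j$ is adopted in it. By the above there is an inactive step $s$ with $2d\le s\le 2d+cn$. Suppose a step $t\geq s$ is inactive. Then no $q_j$ rises in any view at time $t$, and by \eqref{eq:rise} no $p_j$ does. So step $t+1$ is inactive and contains no delayed adoption. By induction no adoption after step $s$ is delayed, and Lemma \ref{lem:delay} bounds the convergence time by $s+d-1$.
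\end{proof}

\subsection{Constraints That Are Not Rules}

A {\em coupling} consists of two models $\alpha,\beta$ and a set $L$ of issues such that two opinions are inconsistent: the one that follows $\alpha$ on $L$ and $\beta$ elsewhere, and the one that follows $\beta$ on $L$ and $\alpha$ elsewhere.\footnote{In threshold logic, Boolean functions with this property are called $2$-summable \cite{CH}.} Where convenient we identify an opinion with the set of issues it accepts. A constraint is {\em monotone} if supersets of models are models.

\begin{lemma} \label{lem:structure}
Suppose $\gamma$ is equivalent neither to $\top$ nor to a rule. Then either $\gamma$ has a coupling or, after negating some issues, $\gamma$ is monotone and has two distinct minimal models that intersect.
\end{lemma}
\begin{proof}
Assume there is no coupling, and let $p$ be an issue. Suppose one model accepts $p$ and becomes inconsistent when $p$ is rejected, while another rejects $p$ and becomes inconsistent when $p$ is accepted. These two would form a coupling with $L=\set p$. So at most one kind exists for each issue, and after negating issues $\gamma$ is monotone.

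Suppose, towards a contradiction, that the minimal models are pairwise disjoint. They are non-empty because $\gamma\not\equiv\top$, and there are at least two because no issue is settled. Suppose two of them, $U$ and $W$, have size at least $2$, and pick $u\in U$ and $w\in W$. Neither $\set u\cup(W\setminus\set w)$ nor $\set w\cup(U\setminus\set u)$ contains a minimal model. So $U$, $W$ and $L=\set{u,w}$ would form a coupling. Hence at most one minimal model is not a singleton, and $\gamma$ has the form \eqref{eq:rule}, against the hypothesis.
\end{proof}

\subsection{Three Constructions}

\subsubsection{Chains}

The first construction generalizes Example \ref{ex:chain}.

\begin{lemma} \label{lem:chain}
If $\gamma$ has a coupling, or is monotone with a minimal model of size at least $2$, then $T_\gamma(n,2)\geq n-1$.
\end{lemma}
\begin{proof}
In both cases there are models $\beta,\alpha_L,\alpha_M$ and disjoint sets of issues $L,M$ such that $\beta$ becomes inconsistent if it is overwritten by $\alpha_L$ on $L$, and also if it is overwritten by $\alpha_M$ on $M$. For a coupling, take $\alpha_L=\alpha_M=\alpha$ and $M=\Atoms\setminus L$. For a minimal model $\beta$ containing distinct issues $p$ and $q$, take $L=\set p$, $M=\set q$, and models rejecting $p$ and $q$ respectively. These exist because no issue is settled.

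Agent $1$ holds $\beta$. An even agent $i$ holds $\alpha_M$, and trusts $i-1$ on $L$ and agent $1$ elsewhere. An odd agent $i\geq 3$ holds $\alpha_L$, and trusts $i-1$ on $M$ and agent $1$ elsewhere. The depth is at most $2$. Agent $2$ moves to $\beta$ at step $1$. Each later agent has an inconsistent view until her predecessor holds $\beta$, and moves to $\beta$ one step afterwards.
\end{proof}

\subsubsection{Repeated chains}

With a coupling, a chain can be run many times. We give the construction for several couplings at once, since this will also show how the time depends on $m$. Let $\gamma_k=\bigwedge_{j=1}^k(p_j\leftrightarrow q_j)$.

\begin{lemma} \label{lem:coupling}
Let $16\le d<n$. If $\gamma$ has a coupling, then $T_\gamma(n,d)\geq nd/40$. If $1\le k\le n/8$, then $T_{\gamma_k}(n,d)\geq knd/40$.
\end{lemma}
\begin{proof}
We describe a system with $k$ {\em channels}. On each channel an agent holds a bit and has a left and a right trustee. If her two trustees agree on every channel she copies their bits, and otherwise she keeps all of hers. This is a process for $\gamma_k$, with left trustees on $p_j$ and right trustees on $q_j$. For $k=1$ it is also a process for any constraint with a coupling: the bits stand for $\alpha$ and $\beta$, and an agent follows her left trustee on $L$ and her right trustee elsewhere.

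\fbox{Construction} Let $h,l\geq 1$. There is a constant agent $a_0=b_0$, and there are {\em stores} $a_1,\dots,a_h$ and $b_1,\dots,b_h$. For each $\rho\in\set{h-1,h}$ there is a separate {\em line}, made of gates $g_1,\dots,g_k$ and runners $c_1,\dots,c_l$. Let $z_r$ be the runner $c_l$ of the line with $\rho\equiv r-1\pmod 2$. The trustees on channel $j$ are as follows, where $c_0$ stands for $g_j$.
\begin{center}
\begin{tabular}{lll}
\toprule
Agent & Left trustee & Right trustee\\
\midrule
$a_r$, $r\geq 1$ & $a_{r-1}$ & $a_{r-1}$ if $j<k$; $z_r$ if $j=k$\\
$b_r$, $r\geq 1$ & $b_{r-1}$ if $j<k$; $z_r$ if $j=k$ & $b_{r-1}$\\
$g_j$ in line $\rho$ & $a_\rho$ & $b_\rho$\\
$c_i$, $i$ odd & $c_{i-1}$ & $g_j$\\
$c_i$, $i\geq 2$ even & $g_j$ & $c_{i-1}$\\
$g_{j+1}$ in line $\rho$, if $j<k$ & $c_l$ & $b_\rho$\\
\bottomrule
\end{tabular}
\end{center}
The other gates trust themselves on channel $j$. Their bits on it play no role and we ignore them. In the left graph, $a_r$ has depth $r$, gate $g_j$ has depth at most $h+1$, the runners at most $h+3$, and all other agents at most $h+4$. The same holds in the right graph with $b_r$ in place of $a_r$. All cycles are loops.

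\fbox{Dynamics} Let $\Lambda=k(l+1)+1$. We claim that for $0\le e\le h$, at time $e\Lambda$:
\begin{itemize}
\item all bits of $a_r$ and $b_r$ equal $\max(r-e,0)\bmod 2$, for $0\le r\le h$;
\item all bits in line $\rho$ equal $(\rho-e-1)\bmod 2$.
\end{itemize}
For $e=0$ this defines the initial opinions. Assume it for some $e<h$, and let $v_\rho=(\rho-e)\bmod 2$. Then $a_\rho$ and $b_\rho$ hold $v_\rho$, while line $\rho$ holds the opposite bit.

As long as the stores do not move, line $\rho$ behaves as follows. Gate $g_1$ switches to $v_\rho$ in the first step. Once $g_j$ has switched, the runners $c_1,\dots,c_l$ switch on channel $j$, one per step, since their trustees agree on all other channels. Gate $g_{j+1}$ sees disagreement on channel $j$ until $c_l$ has switched on it, and switches one step later. So in both lines $c_l$ switches on channel $k$ at step $e\Lambda+k(l+1)$, and the whole line then holds $v_\rho$.

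Now consider the stores. A store with index $r\le e$ cannot move, because she and her predecessor hold only zeros. For $r>e$, the predecessor holds $v_\rho$, where $\rho\equiv r-1\pmod 2$. So the store sees disagreement on channel $k$ until $z_r$ switches on that channel. Hence no store moves before step $(e+1)\Lambda$. At that step the stores with $r>e$ copy their predecessors, and the lines do not move. This proves the claim for $e+1$. In particular, $a_h$ moves at step $h\Lambda$.

\fbox{Parameters} Take $h=\lfloor d/4\rfloor$, so that $h\geq d/5$ and $h+4\le d$. Take $l=\lfloor (n-1)/4\rfloor-k$. We use $1+2h+2(k+l)\le n$ agents, and $l+1\geq n/4-k\geq n/8>2$. Therefore $h\Lambda\geq knd/40$.
\end{proof}

\subsubsection{Pulses}

Without a coupling we use another mechanism. A row of agents stores pulses and sends them one at a time, and the arrival of each pulse releases the next.

\begin{lemma} \label{lem:pulse}
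Let $16\le d<n$. If $\gamma$ is monotone and has two distinct minimal models that intersect, then $T_\gamma(n,d)\geq nd/40$.
\end{lemma}
\begin{proof}
Let $U$ and $W$ be these models. Pick $p\in U\cap W$, $q\in U\setminus W$, and a model $Z$ with $p\notin Z$.

\fbox{Construction} Two constant agents $\one$ and $\zero$ hold $U$ and $W$ and have values $1$ and $0$. The other agents are {\em cells} and {\em latches}. A cell holds $U$ (value $1$) or $W$ (value $0$). A latch holds $U$ (value $1$) or $Z$ (value $0$). Each cell or latch has a {\em key}, which is a latch or $\one$, and a {\em source}, which is a cell or a constant agent.
\begin{itemize}
\item A cell trusts her key on $p$ and her source elsewhere. If the key has value $1$, she copies the source. Otherwise her view is $U\setminus\set p$ or $W\setminus\set p$, which is inconsistent by minimality.
\item A latch trusts her key on $p$, her source on $q$, and $\one$ elsewhere. If key and source both have value $1$, she takes value $1$. Otherwise her view is a proper subset of $U$, which is inconsistent. So she never returns to $0$.
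\end{itemize}
A {\em block} has cells $c_1,\dots,c_{2h},e$ and latches $g_0,\dots,g_h$, where $h\geq 1$. Several blocks are placed in a row and connected as follows, where $c_{2h+1}$ stands for $\zero$.
\begin{center}
\begin{tabular}{llll}
\toprule
Agent & Key & Source & Initial value\\
\midrule
$c_j$ & $g_{\lceil j/2\rceil-1}$ & $c_{j+1}$ & $1$ iff $j$ is even\\
$e$ & $g_h$ & $\one$ & $0$\\
$g_0$ & $\one$ & $e$ of the previous block & $0$\\
$g_r$, $r\geq 1$ & $g_{r-1}$ & $c_1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
In the first block the source of $g_0$ is $\one$. The process is acyclic. Its depth is at most $h+2$ on $p$ and at most $2h+1$ on every other issue.

\fbox{Dynamics} Nobody in a block moves before its latch $g_0$ does. Let $1\le r\le h$. Suppose $g_{r-1}$ first has value $1$ at time $t$, and that at this time $c_1,\dots,c_{2r-1}$ have value $0$ and the later cells have their initial values. This is so for $r=1$. From time $t$ on, $c_1,\dots,c_{2r}$ copy their sources, while $c_{2r+1}$ keeps value $0$ as long as $g_r$ does. So the single $1$ at $c_{2r}$ reaches $c_1$ at time $t+2r-1$, and $g_r$ first has value $1$ at time $t+2r$. At that time $c_1,\dots,c_{2r+1}$ have value $0$ and the later cells have not moved, as required for $r+1$.

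Hence $g_h$ moves $\sum_{r=1}^h 2r=h(h+1)$ steps after $g_0$. Then $e$ moves, and the next block starts.

\fbox{Parameters} Take $h=\lfloor d/4\rfloor\geq d/5$. The depth is at most $d$, and a block has $3h+2\le n-2$ agents. So there is room for at least $(n-2)/(6h+4)$ blocks. The convergence time is at least
\[
\frac{(n-2)\,h(h+1)}{6h+4}\ \geq\ \frac{(n-2)h}{6}\ \geq\ \frac{(n-2)d}{30}\ \geq\ \frac{nd}{40}. \qedhere
\]
\end{proof}

\subsection{The Classification}

\begin{theorem} \label{thm:four}
Let $\gamma$ be a constraint on $m$ issues, none of them settled, and let $2\le d<n$. The following holds:
\begin{enumerate}
\item If $\gamma\equiv\top$, then $T_\gamma(n,d)=d$.
\item If $\gamma$ is equivalent to a rule with one conclusion, then $T_\gamma(n,d)\le 2d-1$, with equality if $n\geq 2d$.
\item If $\gamma$ is equivalent to a rule with $c\geq 2$ conclusions, then $n-1\le T_\gamma(n,d)\le cn+3d$.
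\item In all other cases, $nd/40\le T_\gamma(n,d)\le mnd$.
\end{enumerate}
All the lower bounds are witnessed by acyclic processes.
\end{theorem}
\begin{proof}
\fbox{Claim 1} No adoption is delayed, so Lemma \ref{lem:delay} gives the upper bound. It is attained by a path of $d$ agents who initially disagree with the constant agent at its end.

\fbox{Claim 2} The upper bound is in Lemma \ref{lem:rule}. For the lower bound, negate issues so that the clause is positive, and let $p$ and $q$ be two of its issues. Let everybody reject all other issues, so that the constraint reduces to $p\vee q$. On $(p,q)$, agent $a_0$ holds $(0,1)$, agents $a_1,\dots,a_d$ hold $(1,0)$, and agents $b_1,\dots,b_{d-1}$ hold $(1,1)$. On $q$, each $a_j$ with $j\geq 1$ trusts $a_{j-1}$. On $p$, agent $a_d$ trusts $a_0$, and each $b_j$ with $j\geq 1$ trusts $b_{j-1}$, where $b_0=a_d$. There are $2d$ agents and the depth is $d$. Agent $a_j$ accepts $q$ at step $j$. Agent $a_d$ sees $(0,0)$ before time $d-1$, so she rejects $p$ only at step $d$. Then $b_j$ rejects $p$ at step $d+j$.

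\fbox{Claim 3} In the form \eqref{eq:rule}, $\set{q_1,\dots,q_c}$ is a minimal model. Apply Lemmas \ref{lem:chain} and \ref{lem:rule}.

\fbox{Claim 4} The upper bound is Fact \ref{fact:mnd}. For $d\geq 16$ the lower bound follows from Lemmas \ref{lem:structure}, \ref{lem:coupling} and \ref{lem:pulse}. For $d<16$, note that two distinct minimal models that intersect both have size at least $2$. So Lemmas \ref{lem:structure} and \ref{lem:chain} give $T_\gamma(n,d)\geq n-1\geq nd/40$.
\end{proof}

\begin{example}
The constraint $(p\wedge q)\to r$ guarantees convergence within $2d-1$ steps. The constraint $p\to(q\wedge r)$ allows $\Theta(n)$ steps. Each of $p\leftrightarrow\neg q$, $(p\to q)\wedge(q\to r)$ and $r\leftrightarrow(p\wedge q)$ allows $\Theta(nd)$ steps, since no negation of issues makes it monotone.
\end{example}

Restoring the settled issues, we obtain the exact scope of the diameter bound.

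\begin{corollary}
Let $\gamma$ be any satisfiable constraint. Then $T_\gamma(n,d)\le d$ for all $n$ and $d$ if and only if $\gamma$ is equivalent to a possibly empty conjunction of literals. Moreover, $T_\gamma(n,d)$ is bounded by a function of $d$ alone if and only if $\gamma$ is equivalent to a conjunction of literals and at most one further clause.
\end{corollary}

Finally, Fact \ref{fact:mnd} and the second part of Lemma \ref{lem:coupling} show that the factor $m$ in the upper bound is needed.

\begin{corollary}
Let $16\le d<n$ and $2\le m\le n/4$. The maximum of $T_\gamma(n,d)$ over constraints on $m$ issues lies between $mnd/120$ and $mnd$.
\end{corollary}
\begin{proof}
Use $\gamma_k$ with $k=\lfloor m/2\rfloor\geq m/3$. If $m$ is odd, add one issue on which everybody trusts herself.
\end{proof}

\subsection{Section Summary}

Under a single clause, refusing inconsistent ballots at most doubles the worst-case number of rounds. Under any further logical dependence that number grows with the size of the electorate, already at depth two. Beyond a single rule, the counting bound of Fact \ref{fact:mnd} has the right order in $n$ and $d$.

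\section{Conclusions} \label{sec:conclusions}

The paper has measured the delay that individual rationality adds to vote copying when delegation cycles are unanimous or absent. Over all constraints, the worst case is exactly $\sum_{k<d}\binom nk$ rounds, and budgets and rankings attain it. For a fixed constraint with at least two models, and $n\geq 2d\geq 4$, it is $d$, $2d-1$, $\Theta(n)$ or $\Theta(nd)$. A system that uses this update policy therefore cannot in general obtain a number of rounds independent of the electorate by forbidding cycles and capping the length of delegation chains, unless the cap is one.

Two questions remain open here. We have not determined the worst case when the number of issues lies between $n/4$ and the number used in Theorem \ref{thm:exact}. Also, Lemma \ref{lem:poly} relies on agents copying either their whole view or nothing, so it does not cover policies that revise only part of a ballot, such as those of \cite{Botan}.

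\end{document}
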